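# Linear encoders for nonnegative autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a deep encoder can contribute to an autoencoder with nonnegative weights and biases and with monotonic, weakly scalable activation functions. Suppose that such an autoencoder reconstructs positive data of spread $r$ with uniform error $\varepsilon$, where $r\varepsilon^2\le1$. We prove that its encoder can be replaced by one nonnegative matrix with the same number of outputs, and its decoder by another network of the same class, with error at most $36(r\varepsilon^2)^{1/3}$. The bound does not depend on the depth, the input dimension, or the width of any layer. It is optimal up to an absolute constant, even for arbitrary monotonic decoders and for linear encoders that are wider by any fixed factor. If the decoder need not be monotonic, the error at most roughly doubles. No comparable bound holds for general monotonic and weakly scalable mappings.

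## 1. Introduction

An autoencoder $T=D\circ E$ compresses an input in $\mathbb R^k$ to a code in $\mathbb R^l$ and then attempts to restore it. The inputs that it restores well are its approximate fixed points. Nonnegative weights are imposed on autoencoders to make their codes interpretable, and they also arise in analog hardware.

Piotrowski, Cavalcante and Gabor (2024) studied such networks with nonlinear Perron–Frobenius theory, by viewing them as monotonic and weakly scalable mappings. They proposed approximate fixed points as a subject for further work. Each autoencoder in their experiments has a single encoding layer $x\mapsto\sigma(Wx+b)$. The bias and the activation of this layer can be moved into the decoder, so these encoders are in effect linear. This suggests the following question:

*Can a deeper encoder enable a network of this class to reconstruct data that a linear encoder of the same width cannot handle?*

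For unconstrained autoencoders, Pottier et al. (2026) report experiments in which a linear encoder retains most of the accuracy. Existing theory covers manifolds on which a linear projection is injective (Ballini et al., 2025) and small neighborhoods in parametrized manifolds (Aghili et al., 2026). In Hilbert spaces, random projections give encoders whose width is governed by the metric entropy of the data (Cohen et al., 2022, 2023). These results preserve neither the signs of the weights nor the monotonicity of the decoder. Within Perron–Frobenius theory, the closest result is that of Akian and Gaubert (2003). They use a maximum principle to show that the exact fixed points of a convex, monotonic, sup-norm nonexpansive mapping are determined by their critical coordinates. To our knowledge, no earlier result bounds the cost of linearizing a deep encoder at unchanged width and independently of all dimensions.

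The results are arranged as follows.

1. Section 2 fixes the class of networks and the measure of error.
2. Section 3 contains the upper bounds.
   - With an unrestricted decoder, a nonnegative linear encoder of the same width achieves error $2\varepsilon/(1-\varepsilon)$ (Proposition 8).
   - With a decoder in the original class, it achieves error $36(r\varepsilon^2)^{1/3}$ (Theorem 11). This is the main result.
3. Section 4 proves a matching lower bound (Theorem 13). For fixed $r$ and $\varepsilon$, it persists until the linear encoder has order $l^2$ outputs, and this order is exact for monotonic decoders (Proposition 14).
4. Section 5 shows that monotonicity and weak scalability alone imply no such bound. It also extends Theorem 11 to real biases under a spectral condition.
5. Sections 6 and 7 discuss applications and open problems.

## 2. Key concepts

Inequalities, absolute values, and positive parts $x^+$ of vectors are taken coordinatewise. We write $x\gg0$ if all coordinates of $x$ are positive, and $\mathbf 1$ for the vector of ones. The names of the classes below follow Piotrowski et al. (2024).

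**Definition 1.** A continuous mapping $f:\mathbb R^k_+\to\mathbb R^l_+$ is an *$(A_{0,1})$-mapping* if it is *monotonic*, that is, if $x\le x'$ implies $f(x)\le f(x')$. It is an *$(A_{0,1,2})$-mapping* if it is also *weakly scalable*, that is, if $f(\alpha x)\le\alpha f(x)$ for all $\alpha\ge1$.

**Definition 2.** A network is *admissible* if it is a composition of layers $x\mapsto\sigma(Wx+b)$ with $W\ge0$ and $b\ge0$, in which each neuron applies its own scalar $(A_{0,1,2})$-activation function.

This is the standing assumption of Section 3 of Piotrowski et al. (2024). It covers ReLU, capped ReLU, the sigmoid, and the hyperbolic tangent, but it does not require concavity. Admissible networks are $(A_{0,1,2})$-mappings.

Since the identity is an allowed activation, connections may skip layers. In particular, the class is closed under composition and nonnegative linear combinations. We treat biases as weights on a constant input, so every point $x$ has an additional coordinate $x_0=1$. A *node* is either an input $i\in\{0,\dots,k\}$, with value $y_i(x)=x_i$, or a neuron $v$, with value
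$$y_v(x)=\sigma_v(z_v(x)),\qquad z_v(x)=\sum_u w_{vu}\,y_u(x),$$
where $u$ ranges over earlier nodes.

**Definition 3.** A *data set* is a nonempty bounded set $X\subset\mathbb R^k_+$ whose coordinatewise infimum $\underline x$, called its *floor*, satisfies $\underline x\gg0$. Let $\bar x$ be its coordinatewise supremum, and put $\|x\|=\max_{1\le i\le k}|x_i|/\underline x_i$. The *spread* of $X$ and the *error* of a mapping $T$ are
$$r=\|\bar x-\underline x\|,\qquad \operatorname{err}(T)=\sup_{x\in X}\|T(x)-x\|.$$

Rescaling the coordinates preserves admissibility and linearity. We therefore assume that $\underline x=\mathbf 1$, so that $\|\cdot\|$ is the sup norm and $X\subset[1,1+r]^k$. On this cube, Thompson's metric $d_T(x,y)=\max_i|\ln(x_i/y_i)|$ satisfies $d_T(x,y)\le\|x-y\|\le(1+r)d_T(x,y)$.

## 3. Linear encoders for admissible autoencoders

**Assumption 4.** The networks $E:\mathbb R^k_+\to\mathbb R^l_+$ and $D:\mathbb R^l_+\to\mathbb R^k_+$ are admissible, and $T=D\circ E$ satisfies $\operatorname{err}(T)\le\varepsilon$ on a data set $X$ of spread $r$, where $0<\varepsilon<1$.

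We assume nothing about the size of the weights or the Lipschitz constants of the activations.

### 3.1 Normalization

**Definition 5.** An admissible network is *normalized* if every neuron satisfies $\sum_uw_{vu}=1$, bias included, and $\sigma_v(t)=t$ for $t\in[0,1]$.

In a normalized network, every node has the value $1$ at $\mathbf 1$. For $1\le t\le t'$, weak scalability gives $\sigma_v(t)\le t$ and $\sigma_v(t')-\sigma_v(t)\le(t'/t-1)\sigma_v(t)\le t'-t$. Hence
$$\sigma_v\ \text{ and }\ f_v(t):=t-\sigma_v(t)\ \text{ are both nonnegative and nondecreasing.}\tag{1}$$

To each node we attach a probability row vector $p_v$ on $\{0,\dots,k\}$. For an input $i$, it is the point mass at $i$. For a neuron, $p_v=\sum_uw_{vu}p_u$. Thus $p_vx$ is the value that $v$ would have if all activations were removed.

**Lemma 6.** *Let $v$ be a node of a normalized network, and let $x,x'\in\mathbb R^k_+$. Then:*

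1. *$y_v(x)\le p_vx$;*
2. *$y_v(x')-y_v(x)=p'(x'-x)$ for some row vector $p'$ with $0\le p'\le p_v$. In particular, $|y_v(x')-y_v(x)|\le p_v|x'-x|$.*

*Proof.* By (1), $\sigma_v(t)\le t$ and all difference quotients of $\sigma_v$ lie in $[0,1]$. Both statements follow by induction over the nodes. ∎

**Lemma 7.** *Under Assumption 4, there are normalized networks $E^\circ:\mathbb R^k_+\to\mathbb R^l_+$ and $D^\circ:\mathbb R^l_+\to\mathbb R^k_+$, and a diagonal matrix $\Gamma$ with entries $\gamma_i\in[0,1+\varepsilon]$, such that*
$$T(x)=\Gamma D^\circ(E^\circ(x))\quad\text{for all }x\ge\mathbf 1.\tag{2}$$
*Moreover,*
$$T_i(\bar x)-T_i(\mathbf 1)\ge\bar x_i-1-2\varepsilon\quad\text{for all }i.\tag{3}$$

*Proof.* See Appendix A. ∎

Whenever Assumption 4 is in force, we now write $E$ and $D$ for these normalized networks.

### 3.2 Unrestricted decoders

A nondecreasing 1-Lipschitz function is the average of the identity and a 1-Lipschitz function. This classical fact underlies the Lipschitz estimates of Combettes and Pesquet (2020). Here it allows us to subtract half of the linearization from the whole encoder.

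**Proposition 8.** *Under Assumption 4, there are $L\in\mathbb R_+^{l\times k}$ and a mapping $G:\mathbb R^l_+\to\mathbb R^k_+$ with $\operatorname{err}(G\circ L)\le2\varepsilon/(1-\varepsilon)$.*

*Proof.* Let the rows of $L$ be the vectors $p_j$ of the output neurons of $E$, with coordinate $0$ deleted. If $0\le p'\le p_j$, then $|p'-p_j/2|\le p_j/2$. By Lemma 6, $E-\frac12L$ is therefore $\frac12$-Lipschitz, and $D$ is 1-Lipschitz. For each $c$, the mapping
$$\Psi_c(x')=\Gamma D\Big(\big(E(x')-\tfrac12Lx'+\tfrac12c\big)^+\Big)$$
is thus a contraction of $\mathbb R^k_+$ with constant $(1+\varepsilon)/2$. Let $G(c)$ be its fixed point. For $x\in X$ we have $\Psi_{Lx}(x)=T(x)$, and so
$$\|G(Lx)-x\|\le\tfrac{1+\varepsilon}2\|G(Lx)-x\|+\varepsilon.\qquad∎$$

This decoder uses subtraction. If an activation has a flat part, then $E-\theta L$ can fail to be monotonic for every $\theta>0$. The next subsection overcomes this obstacle.

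### 3.3 Splitting a linear term off the encoder

We first restore monotonicity in a single neuron. The error bound $d$ in the following lemma is the same before and after the activation. This is why depth will play no role.

**Lemma 9.** *Let $\sigma$ be an activation of a normalized network, let $f(t)=t-\sigma(t)$, and let $\kappa>0$. Define*
$$\psi=\sigma-\kappa f,\qquad\tilde\sigma(t)=\max_{0\le\tau\le t}\psi(\tau).$$
*Then $\tilde\sigma$ is an $(A_{0,1,2})$-activation function. Moreover, if $t,z,a,d\ge0$ satisfy*
$$|t-z+\kappa a|\le d\quad\text{and}\quad\kappa\,(a+f(z))\le d,$$
*then*
$$\big|\tilde\sigma(t)-\sigma(z)+\kappa\,(a+f(z))\big|\le d.$$

*Proof.* The function $\tilde\sigma$ is continuous and nondecreasing, and $\tilde\sigma(0)=0$. Since $\psi(t)=(1+\kappa)\sigma(t)-\kappa t$, we have $\psi(\alpha\tau)\le\alpha\psi(\tau)$ for $\alpha\ge1$. Maximizing over $\tau\le t$ shows that $\tilde\sigma$ is weakly scalable.

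It remains to prove that
$$-d-\kappa a\le\tilde\sigma(t)-\psi(z)\le d-\kappa a.$$
Note that $\tau-\psi(\tau)=(1+\kappa)f(\tau)$ is nondecreasing. Let $\tau\in[0,t]$.

- If $\tau\ge z$, then $\psi(\tau)-\psi(z)\le\tau-z\le t-z\le d-\kappa a$.
- If $\tau<z$, then $\psi(\tau)\le\sigma(\tau)\le\sigma(z)$, so $\psi(\tau)-\psi(z)\le\kappa f(z)\le d-\kappa a$.

This gives the upper bound. For the lower bound, take $\tau=\min\{t,z\}$. Then $\psi(\tau)-\psi(z)\ge\tau-z\ge-d-\kappa a$. ∎

We now apply Lemma 9 to the neurons that are nearly linear below $\bar x$, and leave the other neurons unchanged. The number $\mu_j$ below is the share of the $j$-th output that comes from the latter.

**Lemma 10.** *Let $E:\mathbb R^k_+\to\mathbb R^l_+$ be normalized, let $\bar x\in\mathbb R^k_+$, let $\omega>0$ and $\theta\in(0,1)$, and put $\kappa=\theta/(1-\theta)$. There are a matrix $L\in\mathbb R_+^{l\times k}$, an admissible network $F:\mathbb R^k_+\to\mathbb R^l_+$, and numbers $\mu_j\in[0,1]$ with the following properties for every output neuron $j$:*

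1. *$p_j\bar x\ge E_j(\bar x)+\omega\mu_j$.*
2. *Let $x,x'\in\mathbb R^k_+$ with $x\le\bar x$, and let $\delta\ge\kappa\omega$. If $h=(h_0,\dots,h_k)$ satisfies $h\ge|x'-x|$ and $h\ge\delta\mathbf 1$, then*
$$|F_j(x')+(Lx)_j-E_j(x)|\le p_jh-\theta\delta(1-\mu_j).$$

*Proof.*

*Part 1: Choice of the neurons to linearize.* We go through the nodes in order and declare each to be either a *source* or *linearized*. At the same time, we define a probability distribution $\pi_v$ on the sources and the function
$$\lambda_v=\sum_s\pi_v(s)\,y_s.$$
All inputs are sources. A neuron $v$ is linearized if
$$\sum_uw_{vu}\lambda_u(\bar x)\le y_v(\bar x)+\omega,\tag{4}$$
and it is a source otherwise. For a source $v$, let $\pi_v$ be the point mass at $v$. For a linearized neuron, let $\pi_v=\sum_uw_{vu}\pi_u$. By induction,
$$p_v=\sum_s\pi_v(s)\,p_s.\tag{5}$$
Let $C$ be the set of sources that are not inputs, and put $\mu_v=\pi_v(C)$.

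The excess $e_v=\lambda_v-y_v$ vanishes at sources. At a linearized neuron,
$$e_v(x)=\sum_uw_{vu}e_u(x)+f_v(z_v(x)).\tag{6}$$
By (1) and induction, every $e_v$ is nonnegative and monotonic. Hence (4) gives
$$0\le e_v(x)\le\omega\quad\text{whenever }0\le x\le\bar x.\tag{7}$$

*Part 2: Proof of property 1.* By (5) and Lemma 6, $p_u\bar x\ge\lambda_u(\bar x)$ for every node $u$. If $s\in C$, then (4) fails at $s$, so
$$p_s\bar x=\sum_uw_{su}\,p_u\bar x\ge\sum_uw_{su}\lambda_u(\bar x)>y_s(\bar x)+\omega.$$
If $s$ is an input, then $p_s\bar x=y_s(\bar x)$. Averaging over $\pi_j$ yields $p_j\bar x\ge\lambda_j(\bar x)+\omega\mu_j\ge E_j(\bar x)+\omega\mu_j$.

*Part 3: A modified copy of the encoder.* Put $g_v=y_v$ at sources. At linearized neurons, put $g_v=\tilde\sigma_v\big(\sum_uw_{vu}g_u\big)$, with $\tilde\sigma_v$ as in Lemma 9. These functions are computed by an admissible network. For $x,x',\delta,h$ as in property 2, we claim that
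$$|g_v(x')-y_v(x)+\kappa e_v(x)|\le p_vh\quad\text{for every node }v.\tag{8}$$
At a source, this follows from Lemma 6. At a linearized neuron, apply Lemma 9 with
$$t=\sum_uw_{vu}g_u(x'),\qquad z=z_v(x),\qquad a=\sum_uw_{vu}e_u(x),\qquad d=p_vh.$$
Its first hypothesis follows by averaging (8) over the earlier nodes. Its second hypothesis holds because (6) and (7) give $\kappa(a+f_v(z))=\kappa e_v(x)\le\kappa\omega\le\delta\le p_vh$. Its conclusion is (8).

*Part 4: Proof of property 2.* Define
$$L_{ji}=\theta\pi_j(i)\quad(1\le i\le k),\qquad F_j=(1-\theta)g_j+\theta\pi_j(0)+\theta\sum_{s\in C}\pi_j(s)\,y_s.$$
Then $L\ge0$ and $F$ is admissible. Since $(1-\theta)\kappa=\theta$,
$$F_j(x')+(Lx)_j-E_j(x)=(1-\theta)\big[g_j(x')-y_j(x)+\kappa e_j(x)\big]+\theta\sum_{s\in C}\pi_j(s)\big[y_s(x')-y_s(x)\big].$$
By (8), Lemma 6 and (5), the absolute value of the right side is at most
$$(1-\theta)p_jh+\theta\sum_{s\in C}\pi_j(s)\,p_sh=p_jh-\theta\sum_{i=0}^k\pi_j(i)h_i\le p_jh-\theta\delta(1-\mu_j).\qquad∎$$

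### 3.4 Admissible decoders

Property 2 of Lemma 10 reduces the error when $\mu_j$ is small. When $\mu_j$ is large, property 1 shows that the encoder shrinks the range of the data. We combine the two effects by tolerating more error in coordinates of small range.

**Theorem 11.** *Let Assumption 4 hold, and let $r\varepsilon^2\le1$. There are a matrix $L\in\mathbb R^{l\times k}_+$ and an admissible network $G:\mathbb R^l_+\to\mathbb R^k_+$ such that*
$$\operatorname{err}(G\circ L)\le36\,(r\varepsilon^2)^{1/3}.$$

*Proof.* If $r\le216\varepsilon$, the constant decoder $G\equiv\mathbf 1$ has error $r\le36(r\varepsilon^2)^{1/3}$. Otherwise, set
$$\theta=3(\varepsilon/r)^{1/3}<\tfrac12,\qquad\omega=\theta r,\qquad\delta_*=2\theta^2r=18(r\varepsilon^2)^{1/3}.$$
Take $L$, $F$ and $\mu_j$ from Lemma 10, and note that $\kappa\omega\le\delta_*\le r$. Define
$$\Phi_c(x')=\Gamma D(F(x')+c),\qquad\varphi(t)=2-\frac{t-1}r.$$
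The function $\varphi$ is affine and decreasing, and $1\le\varphi(\bar x_i)\le2$ for $0\le i\le k$.

Fix $x\in X$, $x'\in\mathbb R^k_+$ and $\delta\ge\delta_*$, and suppose that
$$|x'_i-x_i|\le\delta\varphi(\bar x_i)\quad\text{for all }i.\tag{9}$$
We show that $\Phi_{Lx}(x')$ satisfies (9) with $(1-\theta/8)\delta$ in place of $\delta$.

Put $h_i=\delta\varphi(\bar x_i)$ for $0\le i\le k$, and let $\bar s=E(\bar x)$ and $s'=F(x')+Lx$. Since $p_j$ is a probability vector and $\omega/r=\theta$, property 1 of Lemma 10 gives
$$p_jh=\delta\varphi(p_j\bar x)\le\delta\varphi(\bar s_j)-\theta\delta\mu_j.$$
When we insert this into property 2, the terms containing $\mu_j$ cancel:
$$|s'_j-E_j(x)|\le\delta\big(\varphi(\bar s_j)-\theta\big).$$
The same bound holds for the constant input of $D$, where the left side is $0$ and $\bar s_0=1$. Let $p^D_i$ be the probability vector of the $i$-th output of $D$. The two parts of Lemma 6 give
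$$|D_i(s')-D_i(E(x))|\le\delta\big(\varphi(p_i^D\bar s)-\theta\big)\le\delta\big(\varphi(D_i(\bar s))-\theta\big).$$
By (2), (3) and $\gamma_i\le1+\varepsilon$,
$$\gamma_i\big(\varphi(D_i(\bar s))-\theta\big)=\gamma_i(2-\theta)-\frac{T_i(\bar x)-T_i(\mathbf 1)}r\le\varphi(\bar x_i)-\theta+2\varepsilon+\frac{2\varepsilon}r.$$
Adding $|T_i(x)-x_i|\le\varepsilon$, we obtain
$$|\Phi_{Lx}(x')_i-x_i|\le\delta\Big(\varphi(\bar x_i)-\theta+2\varepsilon+\frac{2\varepsilon}r+\frac\varepsilon\delta\Big).$$
The hypothesis $r\varepsilon^2\le1$ gives $2\varepsilon\le2\theta/3$. We also have $2\varepsilon/r=2\theta^3/27\le\theta/54$ and $\varepsilon/\delta\le\varepsilon/\delta_*=\theta/54$. These three terms sum to less than $3\theta/4$. Since $\varphi(\bar x_i)\le2$,
$$|\Phi_{Lx}(x')_i-x_i|\le\delta\big(\varphi(\bar x_i)-\theta/4\big)\le(1-\theta/8)\,\delta\varphi(\bar x_i),$$
as claimed.

The point $x'=\mathbf 1$ satisfies (9) with $\delta=r$. By induction, the iterate $\Phi_{Lx}^n(\mathbf 1)$ satisfies (9) with $\delta=\max\{\delta_*,(1-\theta/8)^nr\}$. Put
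$$N=\Big\lceil\frac8\theta\ln\frac1{2\theta^2}\Big\rceil,\qquad G(c)=\Phi_c^N(\mathbf 1).$$
Then $G$ is an admissible network, and $\operatorname{err}(G\circ L)\le2\delta_*$. ∎

**Remark 12.** Apart from rescaling, the construction changes activations in two ways: by taking the minimum with the identity (Appendix A) and by passing to $\tilde\sigma$. Both operations preserve concavity. Both also preserve the family consisting of ReLU and the capped ReLUs. If $T$ uses only concave activations, or only activations from this family, then so does $G$.

## 4. Optimality of the bound

In this section we show that:

1. the exponents of $r$ and $\varepsilon$ in Theorem 11 are forced by the monotonicity of the decoder; and
2. avoiding the loss takes a number of nonnegative linear measurements that is quadratic in $l$.

### 4.1 A matching lower bound

In the following example, every reading of a weak signal is contaminated by a nuisance variable. A few of these variables are large. A nonlinear encoder can clip the affected readings before it averages them.

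**Theorem 13.** *Let $\varepsilon>0$ and $r\ge16\varepsilon$. Put $\eta=(2\varepsilon/r)^{1/3}$, and let $l=2n$ for an integer $n\ge4/\eta$. There are a finite data set of spread $r$ and an admissible autoencoder with $l$ code neurons and error at most $\varepsilon$, such that*
$$\operatorname{err}(G\circ L)\ge\tfrac16(r\varepsilon^2)^{1/3}$$
*for every nonnegative matrix $L$ with at most $\eta l^2/16$ rows and every monotonic mapping $G$.*

*Proof.* We have $\eta\le1/2$. Put
$$\Lambda=\varepsilon/\eta=\eta^2r/2=(r\varepsilon^2/2)^{1/3}\le r.$$

*Part 1: The autoencoder.* The code is $(s,t)\in\mathbb R^n_+\times\mathbb R^n_+$. The input has $k=n+n^2$ coordinates $x_m$ and $x_{jm}$, where $1\le j,m\le n$. The decoder $D$ and the encoder $E$ are
$$D:\quad x_m=t_m,\qquad x_{jm}=(1-\eta)s_j+\eta t_m,$$
$$E:\quad t_m=x_m,\qquad s_j=\frac1n\sum_m\min\{x_{jm},1+\Lambda\}.$$
Let $X$ consist of the points $D(s,t)$ with $s\in\{1,1+\Lambda\}^n$ and $t\in\{1,1+r\}^n$, where at most $\eta n$ coordinates of $t$ equal $1+r$. This set has floor $\mathbf 1$ and spread $r$.

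At such a point, $\min\{x_{jm},1+\Lambda\}-s_j$ lies in $[-\eta\Lambda,0]$ if $t_m=1$, and in $[0,\Lambda]$ otherwise. Hence $E$ recovers $t$ exactly and $s$ to within $\eta\Lambda=\varepsilon$. It follows that $\operatorname{err}(D\circ E)\le\varepsilon$.

*Part 2: Choice of the large nuisance variables.* For a row $u$ of $L$, let $\nu_j(u)=\sum_mu_{jm}$. Say that $u$ is *devoted to $j$* if $\nu_j(u)>\sum_{j'\ne j}\nu_{j'}(u)$. Each row is devoted to at most one index, and there are at most $\eta n^2/4$ rows. We may thus fix an index $j$ to which $d\le\eta n/4$ rows are devoted.

We use the rounding argument of Beck and Fiala (1981). Consider the polytope of all $\xi\in[0,1]^n$ that satisfy
$$\sum_m\xi_m=\frac{\eta n}2,\qquad\sum_mu_{jm}\xi_m=\frac\eta2\,\nu_j(u)\quad\text{for every row $u$ devoted to $j$}.$$
It contains $(\eta/2)\mathbf 1$, so it has a vertex. There are $d+1$ equations, so this vertex has at most $d+1$ coordinates in $(0,1)$. Its support $O$ therefore satisfies $|O|\le\eta n/2+d+1\le\eta n$, and
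$$\sum_{m\in O}u_{jm}\ge\frac\eta2\,\nu_j(u)\quad\text{for every row $u$ devoted to $j$}.\tag{10}$$

*Part 3: Two data points with ordered codes.* Let $x\in X$ be generated by $s_j=1+\Lambda$, with all other code variables equal to $1$. Let $y\in X$ be generated by $s_j=1$, by $s_{j'}=1+\Lambda$ for $j'\ne j$, and by $t_m=1+r$ exactly for $m\in O$. For every row $u$,
$$u(x-\mathbf 1)=(1-\eta)\Lambda\,\nu_j(u),$$
$$u(y-\mathbf 1)\ge(1-\eta)\Lambda\sum_{j'\ne j}\nu_{j'}(u)+\eta r\sum_{m\in O}u_{jm}.$$
If $u$ is not devoted to $j$, the first term of the last expression is at least $u(x-\mathbf 1)$. If $u$ is devoted to $j$, then by (10) the second term is at least $\Lambda\nu_j(u)$. Thus $Lx\le Ly$, and so $G(Lx)\le G(Ly)$.

On the other hand, $x_{jm}-y_{jm}=(1-\eta)\Lambda\ge\Lambda/2$ for any $m\notin O$. The error at $x$ or at $y$ is therefore at least $\Lambda/4\ge\frac16(r\varepsilon^2)^{1/3}$. ∎

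For large $l$, the bound $\eta l^2/16$ exceeds any fixed multiple of $l$. Theorems 11 and 13 therefore show that the worst-case error after linearization has exact order $(r\varepsilon^2)^{1/3}$ throughout the range $16\varepsilon\le r\le\varepsilon^{-2}$. One hidden layer of capped ReLUs in the encoder already attains this order. The case $r=\varepsilon^{-2}$ shows that no bound depending on $\varepsilon$ alone can tend to zero with $\varepsilon$.

### 4.2 Encoders of quadratic width

Write $x_S$ for the restriction of $x$ to a set $S$ of coordinates.

**Proposition 14.** *Let Assumption 4 hold with $\varepsilon\le1/2$ and $r>0$, and put $K=\lceil r/\varepsilon\rceil$. There are a set $S$ of at most $5l^2\ln K+l$ coordinates and an $(A_{0,1})$-mapping $G$ such that $\|G(x_S)-x\|\le28\varepsilon$ for all $x\in X$.*

*Proof.* The normalized encoder maps $X$ into $[1,1+r]^l$. Cover this cube by $K^l$ cubes of side $\varepsilon$. For each cube that meets $E(X)$, choose one point of $X$ whose code lies in it, and let $Y$ be the set of chosen points. By Lemma 6 and (2), every point of $X$ is within $2\varepsilon+(1+\varepsilon)\varepsilon\le4\varepsilon$ of $Y$.

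Put $\Delta(x,y)=\|(x-y)^+\|$. Suppose that $x,y\in Y$ and $\Delta=\Delta(x,y)>8\varepsilon$. Then $\Delta(T(x),T(y))\ge3\Delta/4$. By Lemma 6, some output $j$ of $E$ satisfies
$$p_j(x-y)^+\ge E_j(x)-E_j(y)\ge\frac{3\Delta}{4(1+\varepsilon)}\ge\frac\Delta2.$$
Consequently, $p_j$ gives mass at least $1/3$ to $\{i:x_i-y_i\ge\Delta/4\}$.

Draw $M=\lfloor5l\ln K\rfloor+1$ independent indices from each $p_j$, and let $S$ consist of the nonzero indices drawn. Since $K^{2l}(2/3)^M<1$, some outcome satisfies
$$\Delta(x,y)\le8\varepsilon+4\Delta(x_S,y_S)\quad\text{for all }x,y\in Y.$$
Following the extension formula of McShane (1934), set $G_i(c)=\min_{y\in Y}\big(y_i+4\Delta(c,y_S)\big)$. This mapping is monotonic and 4-Lipschitz, and its error on $Y$ is at most $8\varepsilon$. Its error on $X$ is at most $16\varepsilon+8\varepsilon+4\varepsilon$. ∎

## 5. Beyond admissible autoencoders

Theorem 11 relies on the way admissible networks are built from scalar activations. It does not follow from monotonicity and weak scalability of $E$ and $D$.

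**Example 15.** Let $0<\varepsilon\le1/4$, let $k=2^n$, and index the coordinates by $i\in\{0,1\}^n$. Let $X$ consist of the vectors whose coordinates all lie in $[1,1+\varepsilon]$, except for at most one that lies in $[2-\varepsilon,2]$. Then $r=1$. We use $l=2n$ code variables, indexed by $1\le m\le n$ and $b\in\{0,1\}$. The $(A_{0,1,2})$-mappings
$$E_{mb}(x)=\max_{i:\,i_m=b}x_i,\qquad D_i(s)=\min_ms_{m\,i_m}$$
return an exceptional coordinate exactly, and map every other coordinate into $[1,1+\varepsilon]$. Their error is thus at most $\varepsilon$. The same error bound holds for the networks
$$E_{mb}(x)=\min\Big\{1,\ 2\sum_{i:\,i_m=b}(x_i-1-\varepsilon)^+\Big\},\qquad D_i(s)=1+\Big(\sum_ms_{m\,i_m}-n+1\Big)^+,$$
which have nonnegative weights and some negative biases.

Now let $L$ be any real matrix with at most $\varepsilon^22^{l/2}$ rows, and let $\Pi$ be the orthogonal projector onto its row space. Since $\operatorname{tr}\Pi\le\varepsilon^2k$, some coordinate vector $\mathbf e_i$ satisfies $\|\Pi\mathbf e_i\|_2^2=\Pi_{ii}\le\varepsilon^2$. The vector $v=\mathbf e_i-\Pi\mathbf e_i$ lies in $\ker L$. It satisfies $v_i\in[1-\varepsilon^2,1]$, and its other coordinates have modulus at most $\varepsilon$. The points $\mathbf 1+v^+$ and $\mathbf 1+(-v)^+$ therefore belong to $X$ and have the same code. Every decoder, monotonic or not, has error at least $(1-\varepsilon^2)/2$.

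In both cases, a linear encoder needs exponentially more outputs than the nonlinear one. Negative biases are harmless, however, under a spectral condition on the weights. This condition also removes the need for a positive floor.

**Corollary 16.** *Let $T=D\circ E$ have $l$ code neurons, nonnegative weight matrices $W_1,\dots,W_n$, real biases, and nondecreasing 1-Lipschitz activations on $\mathbb R$. Suppose that $W_n\cdots W_1a\le a$ for some $a\gg0$, and measure distances in the norm $\max_i|x_i|/a_i$. Let $X\subset\mathbb R^k$ be nonempty with finite diameter $r$, and let $\operatorname{err}(T)\le\varepsilon$ for some $\varepsilon>0$.*

*Then $\operatorname{err}(G\circ L)\le36(r\varepsilon^2)^{1/3}$ for some $L\in\mathbb R^{l\times k}_+$ and some network $G$ with nonnegative weights, real biases, and nondecreasing 1-Lipschitz activations.*

*Proof.* See Appendix B. ∎

If $W=W_n\cdots W_1$ has spectral radius less than one, we may take $a=(I-W)^{-1}\mathbf 1$. The autoencoder of Theorem 13 satisfies the hypothesis with $a=\mathbf 1$, so the corollary is also sharp up to the constant.

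## 6. Applications

**Conversion of a trained autoencoder.** The construction in Theorem 11 needs no retraining. The values of the neurons at the floor determine the normalization, and one further pass at $\bar x$ determines the linearized neurons. The data enter only through $\underline x$, $\bar x$ and $\varepsilon$. The guarantee therefore also covers every unseen input between $\underline x$ and $\bar x$ that the original autoencoder reconstructs to within $\varepsilon$.

**Equilibrium-type decoders.** The new decoder repeats the step $x'\mapsto\Gamma D(F(x')+c)$ with tied weights and the code $c$ injected, as in a deep equilibrium model. The code plays a role similar to the anchor in the iteration of Halpern (1967). Each step uses two copies of the encoder, one of them modified, and one copy of the decoder. The number of steps is $O\big((r/\varepsilon)^{1/3}\log(r/\varepsilon)\big)$.

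## 7. Future research directions

Our results concern the uniform error, and we have not determined the corresponding law for the mean squared error. Theorem 11 also requires a positive floor. By Theorem 13, a bound that is independent of the spread must depend on another parameter, such as $l$. It would be useful to find such a bound on the whole closed cone. Finally, the decoder of Proposition 14 is monotonic but need not be admissible. We do not know whether admissible decoders achieve error $O(\varepsilon)$ at quadratic width.

## 8. Conclusion

In an admissible autoencoder, the bottleneck can be moved to the first layer at a cost that is independent of the size of the network. With an unrestricted decoder, the error at most roughly doubles. If the decoder must remain admissible, or merely monotonic, the worst-case error has exact order $(r\varepsilon^2)^{1/3}$.

## Appendix A. Proof of Lemma 7

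We divide each node of $T$ by its value at $\mathbf 1$. The resulting weights are the proportions used in layer-wise relevance propagation (Bach et al., 2015). Put $\beta_v=y_v(\mathbf 1)$ for every node, and $\alpha_v=z_v(\mathbf 1)$ for every neuron.

An $(A_{0,1,2})$-function $g$ with $g(\mathbf 1)=0$ vanishes identically, since $g(x)\le g(c\mathbf 1)\le c\,g(\mathbf 1)$ for large $c$. A neuron with $\alpha_v\beta_v=0$ is therefore constant, with value $\beta_v$. We replace it by a neuron with bias $1$, no other inputs, and the identity activation.

For every other neuron, put $\chi_v(t)=\sigma_v(\alpha_vt)/\beta_v$ and define
$$w^\circ_{vu}=\frac{w_{vu}\beta_u}{\alpha_v},\qquad\sigma_v^\circ(t)=\min\{t,\chi_v(t)\}.$$
The new weights sum to one, and $\sigma^\circ_v$ is an $(A_{0,1,2})$-function. Since $\chi_v(1)=1$, weak scalability gives $\chi_v(t)\ge t$ on $[0,1]$ and $\chi_v(t)\le t$ on $[1,\infty)$. Thus $\sigma_v^\circ$ is the identity on $[0,1]$ and equals $\chi_v$ on $[1,\infty)$.

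By induction, $y_v^\circ(x)\ge1$ and $y_v(x)=\beta_vy^\circ_v(x)$ for all $x\ge\mathbf 1$. This proves (2) with $\gamma_i=T_i(\mathbf 1)$.

For $x\in X$, monotonicity gives $T_i(\mathbf 1)\le T_i(x)\le x_i+\varepsilon$ and $T_i(\bar x)\ge T_i(x)\ge x_i-\varepsilon$. Taking the infimum and the supremum over $X$, respectively, we obtain $T_i(\mathbf 1)\le1+\varepsilon$ and $T_i(\bar x)\ge\bar x_i-\varepsilon$. The bound on $\gamma_i$ and inequality (3) follow. ∎

## Appendix B. Proof of Corollary 16

Multiplying $a$ by a positive constant scales $r$, $\varepsilon$ and the asserted bound by the same factor. We may thus assume that $\varepsilon<1$ and $r\varepsilon^2\le1$. Let $\underline x$ be the coordinatewise infimum of $X$. Let $\alpha_v$ be the value of node $v$ at the input $a$ when all biases and activations are removed.

A neuron with $\alpha_v=0$ is constant, and we replace it by the constant $1$. To every other neuron we give bias $0$ and weights $w_{vu}\alpha_u/\alpha_v$, which sum to one. Its new activation is the identity for $t\le1$, and
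$$\sigma_v^\circ(t)=1+\frac{\sigma_v\big(z_v(\underline x)+\alpha_v(t-1)\big)-y_v(\underline x)}{\alpha_v}\quad\text{for }t\ge1.$$
These activations satisfy (1).

Use the coordinates $1+(x_i-\underline x_i)/a_i$ for both input and output. In them, $X$ has floor $\mathbf 1$ and spread $r$. By induction, $y_v=y_v(\underline x)+\alpha_v(y_v^\circ-1)$ above the floor. In the new coordinates, this gives
$$T(x)=T(\mathbf 1)+\Gamma\big(D^\circ(E^\circ(x))-\mathbf 1\big)\quad\text{for }x\ge\mathbf 1,$$
where $\gamma_i=(W_n\cdots W_1a)_i/a_i\in[0,1]$.

The estimates of Lemmas 6, 9 and 10 use only (1) and the fact that the weights of each neuron are nonnegative and sum to one. Inequality (3) uses only monotonicity and the error bound. The identity $\gamma_i(D_i^\circ(\bar s)-1)=T_i(\bar x)-T_i(\mathbf 1)$ remains valid. The proof of Theorem 11 therefore applies to
$$\Phi_c(x')=\Big(T(\mathbf 1)+\Gamma\big(D^\circ(F(x')+c)-\mathbf 1\big)\Big)^+,$$
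because taking the positive part moves no coordinate away from $x$.

The functions $\tilde\sigma_v$, extended by the identity to negative arguments, are nondecreasing and 1-Lipschitz. On returning to the original coordinates, the encoder becomes affine with a nonnegative matrix. We move its constant term into the biases of $G$. ∎

## References

- J. Aghili, H. Ballout, Y. Maday, and C. Prud'homme. Nonlinear compressive reduced basis approximation: when Taylor meets Kolmogorov. arXiv:2601.13712, 2026.
- M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Analysis*, 52, 2003.
- S. Bach, A. Binder, G. Montavon, F. Klauschen, K.-R. Müller, and W. Samek. On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation. *PLoS ONE*, 10, 2015.
- E. Ballini, M. Gambarini, A. Fumagalli, L. Formaggia, A. Scotti, and P. Zunino. Model reduction of parametric ordinary differential equations via autoencoders: representation properties and convergence analysis. arXiv:2509.21280, 2025.
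- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.
- A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.
- A. Cohen, C. Farhat, Y. Maday, and A. Somacal. Nonlinear compressive reduced basis approximation for PDE's. *Comptes Rendus Mécanique*, 351, 2023.
- P. L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM Journal on Mathematics of Data Science*, 2, 2020.
- B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73, 1967.
- E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.
- T. J. Piotrowski, R. L. G. Cavalcante, and M. Gabor. Fixed points of nonnegative neural networks. *Journal of Machine Learning Research*, 25, 2024. arXiv:2106.16239.
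- L. Pottier, L. Lesueur, and A. Thorin. Partially linear autoencoders for manifold learning and dimensionality reduction. arXiv:2608.29867, 2026.
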